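\documentclass[11pt,reqno,twoside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\pcal}{\mathcal{P}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}

\title[Differentiability in a model for granular material accumulation]{A Short Proof of Differentiability in a Model for Granular Material Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Arndt and Rautenberg that the control-to-state map of a regularized sandpile model is Newton differentiable, with the same explicit derivative. The approximate gradient in the model is a compact operator, so a single application of dominated convergence in $L^2$ replaces the calculus of Newton derivatives between different Lebesgue spaces. We also prove their abstract theorem on monotone equations. As a by-product, we obtain the result for the exact gradient and square integrable controls.
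\end{abstract}

\maketitle

\section{Introduction}

A pile of cohesionless material cannot be steeper than its angle of repose allows. In the variational models going back to Prigozhin \cite{Prigozhin}, this becomes a constraint $|\rmD u|\le\varphi$ on the height $u$ of the pile over a bounded open set $\Omega\subset\R^d$. Here $\varphi:\Omega\to(0,\infty)$ is measurable, and $\rmD$ is the weak gradient $\nabla$ or a bounded linear approximation $\rmD_\mu:L^2(\Omega)\to L^2(\Omega)^d$ of it, such as a difference quotient. Arndt and Rautenberg \cite{AR} penalize the constraint and arrive at the state equation
\begin{equation}\label{eq:state}
-\epsilon\Delta u+\gamma\pcal(u)=f\quad\text{in }H^{-1}(\Omega),\qquad u\in H_0^1(\Omega),
\end{equation}
where $\epsilon,\gamma>0$, the source $f$ is the control, and
\begin{equation}\label{eq:penalty}
\langle\pcal(u),w\rangle=\int_\Omega P(\rmD u)\cdot\rmD w\,\mathrm{d}x,
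\qquad
P(y)=(|y|-\varphi)^{\pm}\frac{y}{|y|},
\end{equation}
with $t^\pm=\min(1,\max(0,t))$ and $P(0)=0$. Equation \eqref{eq:state} is an instance of the abstract problem
\begin{equation}\label{eq:abstract}
A(u)+F(u)=f,
\end{equation}
in which $A$ is smooth and strongly monotone, while $F$ is monotone but nonsmooth.

To optimize over $f$, one needs a derivative of the control-to-state map $f\mapsto u$. The main result of \cite{AR} says that this map is Newton differentiable, with derivative given by the linearized equation. It has an abstract form for \eqref{eq:abstract} and a concrete form for \eqref{eq:state} with $\rmD=\rmD_\mu$. These are Theorems 1 and 2 there, and we prove both under the same numbers.

The main work is to differentiate $\pcal$. The proof in \cite{AR} writes $P$ as a product and splits its remainder into three terms. These are estimated from $L^p$ to $L^q$, $p\ge 2q$, using prior results on the truncation and the Euclidean norm. A chain rule and Sobolev embeddings then lead back to $H_0^1(\Omega)$. The shortest alternative we know is to invoke the general theorem on superposition operators from $L^p$ to $L^q$ with a norm gap $p>q$; see \cite{Ulbrich02,HIK} and \cite[Chapter 14]{CV}. Schiela's concise proof of that theorem \cite{Schiela} divides the remainder by the increment, shows that the quotient defines an operator into a third Lebesgue space which is continuous at the base point, and applies H\"older's inequality. The chain rule and the embeddings are still needed afterwards.

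Our proof avoids this intermediate stage. Since $\rmD_\mu$ is compact on $H_0^1(\Omega)$, the images of normalized increments have, along a subsequence, a common majorant in $L^2$. Dominated convergence then applies to the remainder itself. We use no norm gap and no calculus rule beyond sums, and we quote no result on Newton differentiability. The restriction $d\le2$, the uniform lower bound on $\varphi$, and the boundedness of $\rmD_\mu$ on $L^p$ for $p\neq2$, all assumed in \cite{AR}, become unnecessary. The individual devices are known and are credited where they occur. In particular, Christof and Wachsmuth \cite{CW} used compactness of normalized increments to prove Newton differentiability for obstacle problems, in combination with pointwise convexity.

Section \ref{sec:abstract} treats \eqref{eq:abstract}. Section \ref{sec:appl} proves the result for \eqref{eq:state} from one elementary lemma in $\R^d$, and then extends it to $\rmD=\nabla$. We close with brief remarks on algorithms and open questions.

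\section{Preliminaries and theoretical results}\label{sec:abstract}

Let $X$ be a real reflexive Banach space, and let the control space $Y'$ be a Banach space continuously embedded in $X'$. The choice $Y'=X'$ is allowed. A map $T:X\to X'$ is \emph{strongly monotone} with constant $c>0$ if
\begin{equation}\label{eq:mono}
\langle T(v)-T(u),v-u\rangle\ge c\|v-u\|_X^2\qquad\text{for all }u,v\in X,
\end{equation}
and \emph{monotone} if this holds with $c=0$. We use the Browder--Minty theorem in the following form; see \cite[\S12]{Deimling}. A continuous map satisfying \eqref{eq:mono} with $c>0$ is bijective. By \eqref{eq:mono}, its inverse is then Lipschitz with constant $1/c$.

Given Banach spaces $V,W$ and maps $T:V\to W$ and $G_T:V\to\mathcal{L}(V,W)$, we write
\[
R_T(v,u):=T(v)-T(u)-G_T(v)(v-u).
\]
We call $G_T$ a \emph{Newton derivative} of $T$ if, for every $u$, we have $\|R_T(v,u)\|_W=o(\|v-u\|_V)$ as $v\to u$. The Fr\'echet derivative of a $C^1$ map is an example. Note that one map $G_T$ serves all base points $u$. If it could be chosen freely for each $u$, every Lipschitz map would qualify \cite{CNQ}, so the explicit derivative is an essential part of the theorems below.

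\begin{theorem}\label{thm:abstract}
Let $A:X\to X'$ be $C^1$ and strongly monotone with constant $c$. Let $F:X\to X'$ be monotone and continuous, with Newton derivative $G_F$. Assume that
\begin{itemize}
\item[(a)] $G_F(u)$ is monotone for every $u\in X$, or
\item[(b)] $u\mapsto\langle G_F(u)v,v\rangle$ is continuous for every $v\in X$.
\end{itemize}
Then \eqref{eq:abstract} has a unique solution $S(f)\in X$ for each $f\in Y'$, and $S:Y'\to X$ has the Newton derivative
\[
G_S(f)h=\bigl(A'(S(f))+G_F(S(f))\bigr)^{-1}h.
\]
\end{theorem}

\begin{proof}
The map $E:=A+F$ has the Newton derivative $G_E:=A'+G_F$. For $T=A$ with $G_A=A'$, and in case (b) also for $T=F$,
\[
\langle G_T(u)v,v\rangle=\lim_{t\downarrow0}\langle G_T(u+tv)v,v\rangle
=\lim_{t\downarrow0}t^{-2}\langle T(u+tv)-T(u),tv\rangle .
\]
Hence, in both cases, $E$ and every $G_E(u)$ satisfy \eqref{eq:mono}. All of them are therefore bijective, with $1/c$-Lipschitz inverses.

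Put $u=S(f)$ and $v=S(f+h)$. Since $E(v)-E(u)=h$,
\begin{equation}\label{eq:inverse}
R_S(f+h,f)=v-u-G_E(v)^{-1}h=-G_E(v)^{-1}R_E(v,u).
\end{equation}
The right-hand side is $o(\|v-u\|_X)$, and $\|v-u\|_X\le\|h\|_{X'}/c=O(\|h\|_{Y'})$.
\end{proof}

The $C^1$ property of $A$ is a standing assumption in \cite{AR}. The second-order remainder bound on $A$ that is imposed there in addition is not needed. The proof above condenses that of \cite{AR}: the limit argument used there for $F$ also handles $A$, and \eqref{eq:inverse} is the usual identity behind semismooth inverse function theorems; compare \cite{MSZ,Kruse}.

\section{Application to the sandpile control problem}\label{sec:appl}

From now on $X=H_0^1(\Omega)$, normed by $\|\nabla\cdot\|_{L^2}$, so that $-\epsilon\Delta$ is strongly monotone with constant $\epsilon$. We need two textbook facts. The embedding $X\subset L^2(\Omega)$ is compact \cite[Theorem 6.3]{AF}, and hence so is $\rmD_\mu:X\to L^2(\Omega)^d$. Also, a convergent sequence in $L^2$ has a subsequence that is bounded in modulus, almost everywhere, by a single $L^2$ function \cite[Theorem 4.9]{Brezis}.

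We first fix $x\in\Omega$, so that $\varphi=\varphi(x)$ is a positive number. For $y\in\R^d\setminus\{0\}$, let
\[
Q(y)=\frac1{|y|}\Bigl(\id-\frac{yy^T}{|y|^2}\Bigr)
\]
be the Jacobian of $y/|y|$. We divide $\R^d$ into three regions $Z_i$. On the closure of $Z_i$, the map $P$ coincides with a map $P_i$ that is smooth near that closure:
\[
\begin{array}{lll}
Z_0=\{|y|\le\varphi\}, & P_0(y)=0, & P_0'(y)=0,\\[3pt]
Z_1=\{\varphi<|y|<\varphi+1\},\quad & P_1(y)=y-\varphi\,y/|y|,\quad & P_1'(y)=\id-\varphi\,Q(y),\\[3pt]
Z_2=\{|y|\ge\varphi+1\}, & P_2(y)=y/|y|, & P_2'(y)=Q(y).
\end{array}
\]
Set $G_P:=P_i'$ on $Z_i$. For $y\ne0$ this reads
\[
G_P(y)=\chi_{(0,1)}(|y|-\varphi)\frac{yy^T}{|y|^2}+(|y|-\varphi)^\pm Q(y),
\]
which is the matrix used in \cite{AR}.

\begin{lemma}\label{lem:point}
The matrices $G_P(y)$ are symmetric with $0\le G_P(y)\le\id$, and $P$ is monotone and $1$-Lipschitz. Moreover, for every $z\in\R^d$,
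\begin{equation}\label{eq:point}
|R_P(y,z)|\le2|y-z|\quad\text{for all }y,\qquad
|R_P(y,z)|=o(|y-z|)\quad\text{as }y\to z.
\end{equation}
\end{lemma}

\begin{proof}
The claims on $G_P$ follow from the table, since $Q(y)$ is symmetric and $0\le Q(y)\le\id/|y|$. A line meets each of the two separating spheres at most twice, so integrating piece by piece gives
\[
P(y)-P(z)=\int_0^1G_P\bigl(z+t(y-z)\bigr)(y-z)\,\mathrm{d}t.
\]
This yields monotonicity, the Lipschitz bound, and the first part of \eqref{eq:point}.

If $y$ is close enough to $z$, then $z$ lies in the closure of the region $Z_i$ that contains $y$. Thus $R_P(y,z)=P_i(y)-P_i(z)-P_i'(y)(y-z)$. This is $o(|y-z|)$, because each of the finitely many $P_i$ that can occur is $C^1$ near $z$.
\end{proof}

The last paragraph is the standard argument for piecewise smooth maps; see \cite{KS} and \cite[Section 2.5.3]{Ulbrich11}.

We now let $x$ vary again. Both $P$ and $G_P$ are bounded Borel functions of $(\varphi,y)$, so we may define $G_\pcal(u)\in\mathcal{L}(X,X')$ by
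\[
\langle G_\pcal(u)v,w\rangle=\int_\Omega\bigl(G_P(\rmD u)\rmD v\bigr)\cdot\rmD w\,\mathrm{d}x .
\]

\begin{theorem}\label{thm:main}
Let $\rmD=\rmD_\mu$, or more generally let $\rmD:X\to L^2(\Omega)^d$ be linear and compact. Then \eqref{eq:state} has a unique solution $S(f)$ for each $f\in Y'$, and $S:Y'\to X$ has the Newton derivative
\begin{equation}\label{eq:GS}
G_S(f)h=\bigl(-\epsilon\Delta+\gamma G_\pcal(S(f))\bigr)^{-1}h.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:point}, $\pcal$ is monotone and Lipschitz, and every $G_\pcal(u)$ is monotone. In view of Theorem \ref{thm:abstract} with $A=-\epsilon\Delta$ and $F=\gamma\pcal$, it remains to show that $G_\pcal$ is a Newton derivative of $\pcal$. Let $u\in X$, $\|v_n\|_X=1$ and $0<t_n\to0$. As these sequences are arbitrary, it suffices to prove that $t_n^{-1}R_\pcal(u+t_nv_n,u)\to0$ along a subsequence.

Since $\rmD$ is compact, we can pass to a subsequence along which $\rmD v_n$ converges in $L^2$, and then to one with $|\rmD v_n|\le g$ a.e.\ for some $g\in L^2(\Omega)$. By \eqref{eq:point}, the functions
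\[
\rho_n:=t_n^{-1}R_P(\rmD u+t_n\rmD v_n,\rmD u)
\]
satisfy $|\rho_n|\le2g$ and, since $g$ is finite a.e., tend to zero a.e. The Cauchy--Schwarz inequality and dominated convergence give
\[
t_n^{-1}\|R_\pcal(u+t_nv_n,u)\|_{X'}
=\sup_{\|w\|_X\le1}\int_\Omega\rho_n\cdot\rmD w\,\mathrm{d}x
\le\|\rmD\|_{\mathcal{L}(X,L^2)}\|\rho_n\|_{L^2}\to0.\qedhere
\]
\end{proof}

This completes the proof of the main result of \cite{AR}. The rest of the section concerns the case $\rmD=\nabla$, which is left out there because of the norm gap. In the argument above, compactness may also come from the control space.

\begin{proposition}\label{prop:grad}
The conclusion of Theorem \ref{thm:main} holds for $\rmD=\nabla$ if $Y'$ is compactly embedded in $X'$. In particular, it holds for $Y'=L^2(\Omega)$.
\end{proposition}

\begin{proof}
Put $E=-\epsilon\Delta+\gamma\pcal$ and $G_E=-\epsilon\Delta+\gamma G_\pcal$. By Lemma \ref{lem:point}, $E$ and every $G_E(v)$ are Lipschitz with constant $\epsilon+\gamma$ and strongly monotone with constant $\epsilon$. So $S$ and $G_S$ are well defined, and \eqref{eq:inverse} holds. Let $0\ne h_n\to0$ in $Y'$, set $t_n=\|h_n\|_{Y'}$ and $u=S(f)$, and write $S(f+h_n)=u+t_nv_n$. Then
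\[
t_n^{-1}\|R_S(f+h_n,f)\|_X\le\frac{\gamma}{\epsilon}\,t_n^{-1}\|R_\pcal(u+t_nv_n,u)\|_{X'}.
\]
The second paragraph of the preceding proof uses only that $(\rmD v_n)$ has a subsequence converging in $L^2$. It is therefore enough to find a subsequence of $(v_n)$ that converges in $X$. By compactness we may assume that $h_n/t_n\to\eta$ in $X'$.

For $z,k\in\R^d$, the point $z+tk$ stays in one region $Z_i$ for all small $t>0$. Hence $(P(z+tk)-P(z))/t$, which is bounded by $|k|$, converges as $t\downarrow0$. By dominated convergence, $E_t(v):=(E(u+tv)-E(u))/t$ has a limit $E_0(v)$ in $X'$ for every $v\in X$. The maps $E_t$, $t\ge0$, inherit the Lipschitz and monotonicity constants of $E$, so $E_0(w)=\eta$ for some $w\in X$. Since $E_{t_n}(v_n)=h_n/t_n$,
\[
\epsilon\|v_n-w\|_X\le\|h_n/t_n-E_{t_n}(w)\|_{X'}\to0.\qedhere
\]
\end{proof}

The last paragraph is the familiar proof of directional differentiability for strongly monotone equations; compare \cite{GW}.

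Compactness cannot be dropped altogether. Take $\Omega=(0,1)$, $\varphi\equiv1$, $\rmD=\nabla$ and $Y'=X'$. For $0<\delta<1/2$, let $v\in X$ have slope $3/2$ on $(0,\delta)$, slope $-3/2$ on $(\delta,2\delta)$, and slope $0$ elsewhere. Then $P(v')=v'/3$ and $G_P(v')v'=v'$, so that $h=E(v)$ satisfies
\[
\|h\|_{X'}=\Bigl(\epsilon+\frac\gamma3\Bigr)\|v\|_X,
\qquad
R_S(h,0)=\frac{2\gamma}{3(\epsilon+\gamma)}\,v .
\]
Since $\|v\|_X\to0$ as $\delta\to0$, formula \eqref{eq:GS} does not give a Newton derivative at $f=0$ in this setting.

\section{Solution algorithms}

Let $\rmD=\rmD_\mu$, $E=-\epsilon\Delta+\gamma\pcal$ and $G_E=-\epsilon\Delta+\gamma G_\pcal$. The remainder estimated above also governs the semismooth Newton iteration
\[
u^{n+1}=u^n-G_E(u^n)^{-1}\bigl(E(u^n)-f\bigr)
\]
considered in \cite{AR}. Indeed, with $u^*=S(f)$,
\[
\|u^{n+1}-u^*\|_X=\|G_E(u^n)^{-1}R_E(u^n,u^*)\|_X\le\frac\gamma\epsilon\|R_\pcal(u^n,u^*)\|_{X'}.
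\]
The proof of Theorem \ref{thm:main} shows that $\|R_\pcal(v,u^*)\|_{X'}=o(\|v-u^*\|_X)$. The local superlinear convergence observed in \cite{AR} thus holds in every dimension.

\section{Conclusion and future research}

Newton differentiability of the regularized sandpile map rests on three facts: the linearized operators are uniformly coercive, the penalty has three smooth pieces, and the approximate gradient is compact. For the exact gradient, a compactly embedded control space takes over the last role. The argument is qualitative and keeps $\gamma$ and $\mu$ fixed. It leaves open whether the remainder can be controlled uniformly as $\gamma\to\infty$ and $\mu\downarrow0$, which would be of interest for path-following methods.

\end{document}
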